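\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Pt}{\mathbb{P}_\theta}
\newcommand{\Et}{\operatorname{E}_\theta}

\title{A short proof of the error and confidence bounds\\ for robust variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belitser and Nurushev proposed a penalized selector of the \emph{active} coordinates of a signal
observed in non-normal, possibly dependent noise. They bounded its size, its Hamming risk and its
multiple testing errors, and built a confidence ball around it. We give a short, self-contained
proof of their four theorems. It rests on a deterministic comparison of two minimizers of the
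penalized criterion: on the set where they disagree, the noise must be large. With one union bound,
this gives all the size bounds at once. With Jensen's inequality, it gives the bounds on false
positives and false negatives. The exponents in the latter bounds are explicit, and the one for
false negatives is sharp.
\end{abstract}

\section{Introduction}

A procedure that selects the active coordinates of a high-dimensional signal can err in two ways:
it can take an inactive coordinate or miss an active one. The two errors are usually analyzed
separately. For the procedure of Belitser and Nurushev \cite{BN}, the selected set and the target
set come from the same optimization problem, solved once for the data and once for the signal.
We use this symmetry to bound both errors by one inequality.

\subsection{The model and the context}
The data are
\[
X_i=\theta_i+\sigma\xi_i,\qquad i\in[n]=\{1,\ldots,n\},
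\]
with $\theta\in\mathbb{R}^n$ unknown and $\sigma>0$ known. The law of the noise $\xi$ may depend on
$\theta$. The only assumption is that, for fixed $C_\xi,\alpha_\xi>0$ and $H_\xi\ge1$,
\begin{equation}
\label{A1}\tag{A1}
\Pt\Big(\sum_{i\in I}\xi_i^2\ge C_\xi|I|+M\Big)\le H_\xi e^{-\alpha_\xi M}
\qquad\text{for all } I\subseteq[n],\ M\ge0.
\end{equation}
(The inequality $H_\xi\ge1$ is forced by $I=\varnothing$, $M=0$.) Dividing $X$ and $\theta$ by
$\sigma$, we take $\sigma=1$ from now on.

\subsection{The problem in the literature}
For independent normal noise, penalties of order $k\log(n/k)$ on sets of size $k$ were studied by
Birg\'e and Massart \cite{BM}, and related to the false discovery rate by Abramovich et al.\
\cite{ABDJ}. Minimax bounds for the Hamming risk are due to Butucea et al.\ \cite{BNST}.

The robust setting \eqref{A1} is that of \cite{BN}, which builds on \cite{BN20}. The central result
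of \cite{BN}, Theorem 2, bounds the false positive rate, the non-discovery rate and the Hamming
risk. It relies on Theorem 1, about the size of a preliminary selector, and leads to Theorems 3
and 4, about multiple testing and uncertainty quantification. We know of no other proof of these
results. All references to statements and proofs in \cite{BN} concern the preprint of September 2021.

Two ideas used below come from elsewhere. Comparing two minimizers with their union and
intersection is Topkis's argument \cite{T} for the monotonicity of minimizers of submodular
functions. Our Lemma \ref{lem_comp} is a quantitative form of it, and its case $x=y$ is the nesting
of oracle sets noted in \cite{BN20}. Bounding the number of errors by the selected fraction times a
sum of integrable variables is the self-consistency argument of Blanchard and Roquain \cite{BR},
in the form given by Wang and Ramdas \cite{WR}. We use it with a power of that fraction.
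No result of these papers is assumed.

\subsection{The scope}
We prove Theorems 1--4 of \cite{BN}, keeping their numbers, for the same procedure and under the
same condition on the noise. The new ingredient is Lemma \ref{lem_comp} and the way it is used.
It reduces the four assertions of Theorem 1 to a single inequality, and it bounds the numbers of
errors pathwise, so that Theorem 2 needs no splitting into events on which the selector is too
large or too small. Theorems 3 and 4 then follow together from one bound on the expected number
of errors.

\subsection{Organization of the paper}
Section \ref{sec_prelim} contains the definitions and the comparison lemma. The theorems are stated
in Section \ref{sec_main}, discussed in Section \ref{sec_disc} and proved in
Section \ref{sec_proofs}.

\section{Preliminaries}
\label{sec_prelim}

\subsection{Notation}
Constants never depend on $n$, on $\theta$, or on the choice of a law satisfying \eqref{A1}.
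We write $a\lesssim b$ if $a\le Cb$ for such a constant $C$, and we set $0/0=0$.
For $I\subseteq[n]$, put
\[
\|x\|_I^2=\sum_{i\in I}x_i^2,\qquad \rho(I)=\frac{|I|\vee1}{n}.
\]
Let $q=e^2$ and $\ell(t)=t\log(qn/t)$ for $t\in[0,n]$, with $\ell(0)=0$. This function is strictly
concave, and
\begin{equation}
\label{ell}
\ell'(t)=\log(en/t)\ge1,\qquad \ell(t)\ge2t,\qquad
\ell(\delta t)\le\sqrt\delta\,\ell(t)\quad(0\le\delta\le1).
\end{equation}
The last inequality holds because $\sqrt t\log(qn/t)$ increases on $(0,n]$.

For a selector $\hat I$ and a target $I$, the Hamming risk is $R_H(\hat I,I)=\Et|\hat I\triangle I|$.
The false positive, non-discovery, false discovery and false non-discovery rates are
\begin{align*}
\mathrm{FPR}(\hat I,I)&=\Et\frac{|\hat I\setminus I|}{n-|I|},&
\mathrm{NDR}(\hat I,I)&=\Et\frac{|I\setminus\hat I|}{|I|},\\
\mathrm{FDR}(\hat I,I)&=\Et\frac{|\hat I\setminus I|}{|\hat I|},&
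\mathrm{FNR}(\hat I,I)&=\Et\frac{|I\setminus\hat I|}{n-|\hat I|}.
\end{align*}

Finally, let $M_\xi=C_\xi/2+1/\alpha_\xi$, $H_0=H_\xi/(1-e^{-1})$ and
\[
N=\max_{I\subseteq[n]}\big\{\|\xi\|_I^2-M_\xi\ell(|I|)\big\}.
\]
Since $M_\xi\ell(k)\ge C_\xi k+\ell(k)/\alpha_\xi$ and $\binom nk\le e^{\ell(k)-k}$, the standard
union bound (used also in \cite{BN}) gives
\begin{equation}
\label{union}
\Pt(N\ge t)\le\sum_{k=0}^n\binom nk H_\xi e^{-\ell(k)-\alpha_\xi t}\le H_0e^{-\alpha_\xi t},
\qquad t\ge0.
\end{equation}

\subsection{The selector and the active set}
For $x\in\mathbb{R}^n$ and $A\ge0$, let $J(x,A)$ denote a minimizer of
\[
I\mapsto\|x\|_{I^c}^2+A\,\ell(|I|),\qquad I\subseteq[n].
\]
Nothing below depends on how ties are broken. The \emph{active set} at level $A$ is $J(\theta,A)$.
We use two levels, $A_0$ and $A_1$, and write
\[
I^*=J(\theta,A_0),\qquad I_*=J(\theta,A_1).
\]
For $K>0$, the \emph{preselector} and the \emph{selector} of \cite{BN} are
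\[
\tilde I=J(X,K),\qquad \hat I=\big\{i:X_i^2\ge K\log(qn/|\tilde I|)\big\},
\]
with $\hat I=\varnothing$ if $\tilde I=\varnothing$. If $J=J(x,A)$ is nonempty, then deleting or
adding one coordinate, and using $\ell(k+1)-\ell(k)\le\ell'(k)\le\ell(k)-\ell(k-1)$, shows that
\begin{equation}
\label{one}
x_i^2\ge A\log(en/|J|)\ \text{ for } i\in J,\qquad
x_i^2\le A\log(en/|J|)\ \text{ for } i\notin J.
\end{equation}
In particular, $\hat I\subseteq\tilde I$.

\subsection{Comparison of two minimizers}

\begin{lemma}
\label{lem_comp}
Let $J=J(x,A)$ and $J'=J(y,B)$, where $A>B\ge0$. Put $D=J\setminus J'$, $z=x-y$ and
$c=(\sqrt A-\sqrt B)^2$. Then
\begin{equation}
\label{comp}
\|z\|_D^2\ge c\,\big[\ell(|J|)-\ell(|J\cap J'|)\big],
\end{equation}
and, for every $\lambda>0$,
\begin{equation}
\label{count}
|D|\le\Big(\frac{|J|}{n}\Big)^{\lambda c}\sum_{i\in D}e^{\lambda z_i^2}.
\end{equation}
\end{lemma}

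\begin{proof}
Let $\Delta=\ell(|J|)-\ell(|J\cap J'|)$. Deleting $D$ from $J$ does not improve $J$, and adding $D$
to $J'$ does not improve $J'$. Thus
\[
\|x\|_D^2\ge A\Delta,\qquad \|y\|_D^2\le B\big[\ell(|J\cup J'|)-\ell(|J'|)\big]\le B\Delta,
\]
where the last step uses the concavity of $\ell$. The triangle inequality gives \eqref{comp}.
If $D\ne\varnothing$, then $\Delta\ge|D|\,\ell'(|J|)\ge|D|\log(n/|J|)$, so by Jensen's inequality
\[
\frac1{|D|}\sum_{i\in D}e^{\lambda z_i^2}\ge e^{\lambda\|z\|_D^2/|D|}
\ge\Big(\frac n{|J|}\Big)^{\lambda c}.\qedhere
\]
\end{proof}

\section{Main results}
\label{sec_main}

\subsection{Size of the preselector}

\begin{theorem}
\label{th1}
Let $\delta\in(0,1)$ and $g=\big(M_\xi/(1-\sqrt\delta)\big)^{1/2}$.
If $\sqrt K>\sqrt{A_0}+g$, then with $M_0=M_1=1/\delta$ and some $\alpha_0>0$,
for all $\theta\in\mathbb{R}^n$ and $M\ge0$,
\begin{align}
\Pt\big(\ell(|\tilde I|)\ge M_0\ell(|I^*|)+M\big)&\le H_0e^{-\alpha_0M},
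\tag{i}\label{i}\\
\Pt\big(|\tilde I|\ge M_1|I^*|+M\big)&\le H_0e^{-\alpha_0\ell(|I^*|)-\alpha_0M/2}.
\tag{i$'$}\label{ip}
\end{align}
If $\sqrt{A_1}>\sqrt K+g$, then with some $\alpha_1,\alpha_1'>0$,
for all $\theta\in\mathbb{R}^n$ and $M\ge0$,
\begin{align}
\Pt\big(\ell(|\tilde I|)\le\delta\ell(|I_*|)-M\big)&\le H_0e^{-\alpha_1'\ell(|I_*|)-\alpha_1M},
\tag{ii}\label{ii}\\
\Pt\big(|\tilde I|\le\delta|I_*|\big)&\le H_0e^{-\alpha_1'\ell(|I_*|)}.
\tag{ii$'$}\label{iip}
\end{align}
\end{theorem}

So every $A_0$ has a suitable $K$, and every $K>0$ and $\delta$ have a suitable $A_1$.
The case $\delta=0$ of \eqref{ii} and \eqref{iip} follows from any positive $\delta$.

\subsection{Signals with distinct active coordinates}
Fix $K>0$. Call a pair of positive constants $(A_0,A_1)$ \emph{admissible} if \eqref{ip} and
\eqref{iip} hold with some positive constants $M_1,\alpha_0,\delta,\alpha_1'$, for all $n$, all
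$\theta$ and all laws satisfying \eqref{A1}. Such pairs exist for $K>M_\xi$, by Theorem \ref{th1}.
Given an admissible pair, let
\[
\Theta(K)=\{\theta\in\mathbb{R}^n: I_*=I^*\}.
\]
In \cite{BN} this class is defined with the largest $A_0$ and the smallest $A_1$ allowed by given
$M_1$ and $\delta$; the uniformity of these constants over the laws is specified in Section 4.1
there. We treat every admissible pair, so that choice is included. The two levels always lie on
opposite sides of $K$.

\begin{lemma}
\label{lem_gap}
For an admissible pair, $\sqrt K-\sqrt{A_0}$ and $\sqrt{A_1}-\sqrt K$ are both at least
$\sqrt{C_\xi/2}$.
\end{lemma}

\subsection{Recovery of the active set and multiple testing}

\begin{theorem}
\label{th2}
Let $(A_0,A_1)$ be admissible, and let
\[
0<\alpha_2<\alpha_\xi(\sqrt K-\sqrt{A_0})^2,\qquad
0<\alpha_3<\alpha_\xi(\sqrt{A_1}-\sqrt K)^2.
\]
Then, for all $\theta\in\mathbb{R}^n$,
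\begin{equation}
\label{rates}
\mathrm{FPR}(\hat I,I^*)\lesssim\rho(I^*)^{\alpha_2},\qquad
\mathrm{NDR}(\hat I,I_*)\lesssim(|I_*|/n)^{\alpha_3}.
\end{equation}
For all $\theta\in\Theta(K)$, with $\alpha_4=\min\{\alpha_2,1+\alpha_3\}$,
\begin{equation}
\label{hamming}
R_H(\hat I,I_*)\lesssim n\,\rho(I_*)^{\alpha_4}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{th3}
Let $K>2/(C_\xi\alpha_\xi^2)$ and let $(A_0,A_1)$ be admissible. There are $\alpha_5,\alpha_6>0$
such that, for all $\theta\in\Theta(K)$,
\[
\mathrm{FDR}(\hat I,I_*)\lesssim\rho(I_*)^{\alpha_5},\qquad
\mathrm{FNR}(\hat I,I_*)\lesssim(|I_*|/n)^{\alpha_6}.
\]
\end{theorem}

As in \cite{BN}, Markov's inequality turns Theorem \ref{th2} into bounds on the family-wise error
rates. Bounds on multiple testing risks such as $\mathrm{FDR}+\mathrm{NDR}$ follow by addition.

\subsection{Uncertainty quantification}
The confidence set is the Hamming ball $\{I\subseteq[n]:|\hat I\triangle I|\le\hat r\}$.
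To define its radius, take any $\alpha_4$ for which \eqref{hamming} holds and any
$\alpha_4'\in(0,\alpha_4)$, and put
\[
\hat r=n\,\rho(\tilde I)^{\alpha_4'},\qquad r_*=n\,\rho(I_*)^{\alpha_4'}.
\]

\begin{theorem}
\label{th4}
Under the assumptions of Theorem \ref{th3}, there are $M_1',\alpha_8,\alpha_9>0$ such that,
for all $\theta\in\Theta(K)$,
\[
\Pt\big(|\hat I\triangle I_*|>\hat r\big)\lesssim\rho(I_*)^{\alpha_8},\qquad
\Pt\big(\hat r\ge M_1'r_*\big)\lesssim\rho(I_*)^{\alpha_9}.
\]
\end{theorem}

\section{Discussion: the original argument, sharpness}
\label{sec_disc}

\subsection{Relation to the original argument}
In \cite{BN}, Theorem 1 is obtained by bounding $\Pt(\tilde I=I)$ in two ways and summing over
three families of sets, with a further case analysis for \eqref{ip}. Each of the four error rates
is then split according to the size of $\tilde I$, with separate arguments for an empty active set
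in the FPR and FDR bounds. Here \eqref{comp} replaces the first stage and \eqref{count} the second.
In particular, once $A_1>K$, our bound on the NDR uses no size control at all, only the tails of
the individual $\xi_i$.

The shorter argument also reaches more constants. The original proof of Theorem 2 requires
$A_0<K/2$ and $A_1>3K$. By Theorem \ref{th1} and Lemma \ref{lem_gap}, the extremal constants for
fixed $M_1>1$ and $\delta<1$ are $K+O(\sqrt K)$, which is outside that range for large $K$.
Lemma \ref{lem_gap}, and Lemma \ref{lem_extra} below, serve only to cover such constants. Neither
is needed for the pairs supplied by Theorem \ref{th1}.

\begin{remark}
Uniformity over all laws in the definition of admissibility is used only in Lemma \ref{lem_gap}.
Suppose that \eqref{ip} is known just for a smaller family of laws satisfying \eqref{A1}, such as
independent standard normal noise. The proofs then give Theorem \ref{th2} for that family whenever
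$A_0<K<A_1$, and Theorems \ref{th3} and \ref{th4} whenever $A_0+1/\alpha_\xi<K<A_1$.
\end{remark}

\subsection{A lower bound}
The NDR bound in \eqref{rates} fails for every $\alpha_3>\alpha_\xi(\sqrt{A_1}-\sqrt K)^2$.
To see this, take $0<B<K<A_1<A$ and $\theta=(\sqrt{A\ell(1)},0,\ldots,0)$, so that $I_*=\{1\}$.
Put $v=(\sqrt A-\sqrt B)\sqrt{\ell(1)}$. Let $\xi=(-v,0,\ldots,0)$ with probability
$e^{-\alpha_\xi v^2}$, and $\xi=0$ otherwise. This law satisfies \eqref{A1}, and
$\hat I=\varnothing$ when $\xi\neq0$. Hence
\[
\mathrm{NDR}(\hat I,I_*)\ge(qn)^{-\alpha_\xi(\sqrt A-\sqrt B)^2},
\]
where $A$ and $B$ may be arbitrarily close to $A_1$ and $K$. This concerns the selector $\hat I$
only; it is not a minimax bound.

\section{Proofs of the theorems}
\label{sec_proofs}

\begin{proof}[Proof of Theorem \ref{th1}]
Apply Lemma \ref{lem_comp} to $(J,J')=(\tilde I,I^*)$ for the first two assertions, and to
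$(J,J')=(I_*,\tilde I)$ for the last two. In both cases $z=\pm\xi$, the constant
$\gamma=c(1-\sqrt\delta)-M_\xi$ is positive, and \eqref{comp} gives
\[
c\,\big[\ell(|J|)-\ell(|J'|)\big]\le\|\xi\|_J^2\le M_\xi\ell(|J|)+N.
\]
On each of the four events, either $\ell(|J'|)\le\delta\ell(|J|)$ or $|J'|\le\delta|J|$. By
\eqref{ell}, both imply $\ell(|J'|)\le\sqrt\delta\,\ell(|J|)$, and therefore
\[
N\ge\gamma\,\ell(|J|).
\]
On the event in \eqref{i} we have $\ell(|J|)\ge M$. On the event in \eqref{ip} we have
$\ell(|J|)\ge\ell(|I^*|)+M$, since $\ell'\ge1$. In \eqref{ii} and \eqref{iip},
$\ell(|J|)=\ell(|I_*|)$, and on the event in \eqref{ii} this is at least $(\ell(|I_*|)+M)/2$.
Now \eqref{union} gives all four bounds, with $\alpha_0=\alpha_\xi\gamma$ and
$\alpha_1=\alpha_1'=\alpha_\xi\gamma/2$ for the respective values of $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_gap}]
For $x=(t,\ldots,t)$ and $A>0$, the criterion is strictly concave in $|I|$, with end values $nt^2$
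and $2An$. So $J(x,A)=\varnothing$ if $|t|<\sqrt{2A}$, and $J(x,A)=[n]$ if $|t|>\sqrt{2A}$.
Take $\theta_i=t$ and nonrandom $\xi_i=u$ for all $i$, with $|u|<\sqrt{C_\xi}$; then \eqref{A1}
holds. If $\sqrt{2K}<\sqrt{2A_0}+\sqrt{C_\xi}$, we can choose $t,u$ so that $I^*=\varnothing$ and
$\tilde I=[n]$. If $\sqrt{2A_1}<\sqrt{2K}+\sqrt{C_\xi}$, we can choose them so that $I_*=[n]$ and
$\tilde I=\varnothing$. For large $n$, the first contradicts \eqref{ip} with $M=n$, and the second
contradicts \eqref{iip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Lemma \ref{lem_gap}, $A_0<K<A_1$. By \eqref{A1} with $I=\{i\}$, we have
$\Et e^{\lambda\xi_i^2}\lesssim1$ for each $\lambda<\alpha_\xi$.

\emph{False positives.} By \eqref{ip}, the ratio $|\tilde I|/(|I^*|\vee1)$ exceeds $M_1+M$ with
probability at most $H_0e^{-\alpha_0M/2}$, so each of its moments is bounded by a constant.
H\"older's inequality then gives
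\begin{equation}
\label{moment}
\Et\big[(|\tilde I|/n)^pe^{\lambda\xi_i^2}\big]\lesssim\rho(I^*)^p
\qquad\text{for fixed } p>0,\ 0<\lambda<\alpha_\xi.
\end{equation}
Apply \eqref{count} to $(\tilde I,I^*)$ with $\lambda=\alpha_2/(\sqrt K-\sqrt{A_0})^2<\alpha_\xi$:
\begin{equation}
\label{fp}
\Et|\tilde I\setminus I^*|\le\sum_{i\notin I^*}\Et\big[(|\tilde I|/n)^{\alpha_2}e^{\lambda\xi_i^2}\big]
\lesssim(n-|I^*|)\,\rho(I^*)^{\alpha_2}.
\end{equation}
Since $\hat I\subseteq\tilde I$, this is the bound on the FPR.

\emph{False negatives.} Let $s=|I_*|\ge1$; for $s=0$ there is nothing to prove. Fix
$B\in(K,A_1)$ so close to $K$ that $\lambda=\alpha_3/(\sqrt{A_1}-\sqrt B)^2<\alpha_\xi$. We may
assume $(B-K)\log(en/s)\ge K$, since otherwise $s/n\gtrsim1$ and $\mathrm{NDR}\le1$ suffices.

The set $\hat I$ is not defined as a minimizer, so we find one inside it. Let
$Y_i=X_i1\{i\in I_*\}$ and $G=J(Y,B)$. By \eqref{one}, $G\subseteq I_*$. Hence $Y=X$ on $G$, and
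\eqref{comp} for $(G,\tilde I)$ shows that $G\subseteq\tilde I$. For $i\in G$, \eqref{one} and
$|G|\le s$ give
\[
X_i^2\ge B\log(en/|G|)\ge K\log(qn/|G|)\ge K\log(qn/|\tilde I|).
\]
Thus $G\subseteq\hat I$, and \eqref{count} for $(I_*,G)$ yields
\begin{equation}
\label{fn}
\Et|I_*\setminus\hat I|\le(s/n)^{\alpha_3}\sum_{i\in I_*}\Et e^{\lambda\xi_i^2}
\lesssim s\,(s/n)^{\alpha_3}.
\end{equation}
This is the bound on the NDR. When $I_*=I^*$, adding \eqref{fp} and \eqref{fn} gives
\eqref{hamming}.
\end{proof}

For the last two theorems we need an exponent greater than one for the false positives.

\begin{lemma}
\label{lem_extra}
Under the assumptions of Theorem \ref{th3}, $\Et|\tilde I\setminus I^*|\lesssim n\,\rho(I^*)^a$ for
some $a>1$.
\end{lemma}

For the pairs supplied by Theorem \ref{th1} this is just \eqref{fp}, because
$\alpha_\xi(\sqrt K-\sqrt{A_0})^2>\alpha_\xi M_\xi>1$. The following argument covers all admissible
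pairs.

\begin{proof}
By Lemma \ref{lem_gap}, $K-A_0\ge\sqrt{KC_\xi/2}>1/\alpha_\xi$. So $p=K/(A_0+1/\lambda)>1$ for some
$\lambda\in(0,\alpha_\xi)$. Relabel the coordinates so that $I^*=\{1,\ldots,s\}$ and
$|\theta_{s+1}|\ge\dots\ge|\theta_n|$. For $j>s$, comparing $I^*$ with $[j]$ gives
\[
(j-s)\theta_j^2\le A_0[\ell(j)-\ell(s)]\le A_0(j-s)\log(qn/j).
\]
By the Cauchy--Schwarz inequality, $X_j^2\le(A_0+1/\lambda)\big(\log(qn/j)+\lambda\xi_j^2\big)$.
Together with \eqref{one}, this gives
\[
1\{j\in\tilde I\}\le\frac{qn}{j}\,(|\tilde I|/n)^pe^{\lambda\xi_j^2}.
\]
Sum over $j>s$ and use \eqref{moment}. With $\rho=\rho(I^*)$, we get
$\Et|\tilde I\setminus I^*|\lesssim n\rho^p\log(e/\rho)$, so any $a\in(1,p)$ will do.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th3} and \ref{th4}]
Write $I=I_*=I^*$, $\rho=\rho(I)$ and $Z=|\tilde I\setminus I|+|I\setminus\hat I|$. Since
$\hat I\subseteq\tilde I$, both $|\hat I\triangle I|$ and $|\tilde I\triangle I|$ are at most $Z$.
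By Lemma \ref{lem_extra} and the NDR bound in \eqref{rates},
\[
\Et Z\lesssim n\rho^a\qquad\text{for some } a>1.
\]

A fraction in $[0,1]$ does not decrease when the same nonnegative number is added to its numerator
and denominator. Hence, whenever the left-hand sides are nonzero,
\[
\frac{|\hat I\setminus I|}{|\hat I|}\le\frac{|\hat I\triangle I|}{|\hat I\cup I|}\le\frac Z{n\rho},
\qquad
\frac{|I\setminus\hat I|}{n-|\hat I|}\le\frac{|\hat I\triangle I|}{n-|\hat I\cap I|}.
\]
The first relation gives $\mathrm{FDR}\lesssim\rho^{a-1}$. The second gives
$\mathrm{FNR}\le2\Et Z/n\lesssim(|I|/n)^a$ for $1\le|I|\le n/2$. For other sizes of $I$ the bound
$\mathrm{FNR}\lesssim(|I|/n)^a$ is trivial. This proves Theorem \ref{th3}.

By Markov's inequality, $\Pt(Z>n\rho/2)\lesssim\rho^{a-1}$. Outside this event,
$|\rho(\tilde I)-\rho|\le Z/n\le\rho/2$, so $r_*/M_1'\le\hat r<M_1'r_*$ with $M_1'=2^{\alpha_4'}$.
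Therefore $\Pt(\hat r\ge M_1'r_*)\lesssim\rho^{a-1}$. Finally, by Markov's inequality and
\eqref{hamming},
\[
\Pt\big(|\hat I\triangle I|>\hat r\big)\le\Pt(Z>n\rho/2)+\frac{M_1'R_H(\hat I,I)}{r_*}
\lesssim\rho^{a-1}+\rho^{\alpha_4-\alpha_4'}.
\]
This proves Theorem \ref{th4}.
\end{proof}

\end{document}
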